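\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bde}{\boldsymbol{\delta}}
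\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{Fr}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{How Much Worse than a Linear Predictor Can a Deep ResNet Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shamir (2018) proved that in a network with one residual unit and a scalar
output, an $\epsilon$-approximate second-order stationary point of bounded norm
is at most $\Ocal(\epsilon^{1/4})$ worse than a linear predictor. Later
extensions, to vector outputs or to several units, concern exact critical
points. For several units they also impose rank conditions on the weights,
which call for a width growing with the depth. We prove a quantitative bound for
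any number of units and outputs, with no rank condition. In a network of width
$d$ with bounded Frobenius norms and bounded derivatives, every such point is
within $\Ocal(\sqrt{\epsilon}+1/d)$ of every bounded linear predictor, even one
which sees all the features computed by the network. Both terms are optimal. For
one unit and one output, we show that the exact rate is
$\Theta(\sqrt{\epsilon}+\epsilon^{1/4}/\sqrt{d})$. We also show that weight
decay of order $1/d$ removes the norm assumption for one unit. Finally, with
weight decay and a tunable input layer, local minima are competitive with linear
predictors at any depth and for arbitrary non-smooth units, as soon as the width
exceeds the sample size.
\end{abstract}

\section{Introduction}

A residual network, or ResNet \citep{he2016deep,he2016identity}, maintains a
vector $\bh\in\reals^d$ and updates it by a sequence of units of the form
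\[
\bh~\mapsto~\bh+V_l\,\phi_l(U_l\bh)~,\qquad l=1,\ldots,L~,
\]
where $U_l,V_l$ are tunable matrices and $\phi_l$ is nonlinear. We call $d$ the
width. If a linear output layer is placed on top, then setting every $V_l$ to
zero gives a linear predictor, so the best network is at least as good as the
best linear predictor. However, training is a local search, and at best it finds
an approximate second-order stationary point. One would like to know how much
worse than a linear predictor such a point can be.

\citet{shamir2018resnets} gave the first answer, for a single unit and a scalar
output. His main theorem states that a point of bounded norm, with gradient at
most $\epsilon$ and Hessian eigenvalues at least $-\Ocal(\sqrt{\epsilon})$, is
at most $\Ocal(\epsilon^{1/4})$ worse than any bounded linear predictor. He
asked whether this extends to vector outputs. He also showed that the norm bound
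is needed, and left it open whether some fixed regularizer could replace it.
With several units there is a further difficulty: changing $V_l$ changes the
input of every later unit. Existing analyses avoid this by assuming that the
weights leave enough room in $\reals^d$ for the units not to interfere
\citep{yun2019deep,chen2021resnests}. For generic weights, this requires a width
comparable to the combined size of all the units.

In this paper we allow the units to interfere, and bound the effect. Our
starting point is that when the weights have bounded Frobenius norm, some
direction in $\reals^d$ is read and written with strength only
$\Ocal(1/\sqrt{d})$, however many units there are. We show that the interference
along this direction enters the Hessian quadratically in that strength. The
results are as follows.
\begin{itemize}
\item For any number of units and outputs, the gap to a linear predictor is
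$\Ocal(\sqrt{\epsilon}+1/d)$ (\thmref{thm:main}). The hidden constant is
polynomial in bounds on norms and derivatives, and has no other dependence on
the depth or on the sizes of the units. Both terms are necessary. In
particular, two smooth units can create a local minimum with gap $1/d$
(\thmref{thm:lower}).
\item For one unit and $k\leq d$ outputs, the gap is
$\Ocal(\sqrt{\epsilon}+\epsilon^{1/4}/\sqrt{d-k+1})$. This improves the rate of
\citet{shamir2018resnets} already for $k=1$, where we show that it is optimal.
We also answer his question on vector outputs under his own Lipschitz
assumptions (\thmref{thm:vec}).
\item For one unit and $k<d$, weight decay with a coefficient of order at least
$1/(d-k)$ gives a bound which does not depend on the norm of the point
(\thmref{thm:decay}).
\item Deep ReLU networks can have local minima with a constant gap at every
width (Example~\ref{ex:relu}). With weight decay $\lambda$ and a tunable input
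layer, the gap is $\Ocal(\lambda)$ once the width passes a threshold which does
not depend on the depth (\thmref{thm:deepdecay}).
\end{itemize}
All of these are statements about the optimization landscape. We do not analyze
the trajectory of any particular algorithm.

The setting is described in \secref{sec:setting}. The main theorem and the
matching lower bounds are in \secref{sec:comp}. \secref{sec:norm} treats weight
decay for one unit, and \secref{sec:nonsmooth} treats deep non-smooth networks.
The proofs are collected in \secref{sec:proofs}.

\subsection*{Related Work}

For one unit, \citet{kawaguchi2019depth} showed that every local minimum is as
good as the best linear predictor on the input together with the features of the
unit. They allow vector outputs, of dimension at most that of the input and of
the features. \citet{kawaguchi2019every} refined this benchmark further.
\citet{kawaguchi2019depth} note that their proof does not cover approximate
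stationary points, which are the subject of Shamir's theorem and of ours.

The closest work on several units is \citet{yun2019deep}. For scalar outputs,
they show that a twice-differentiable critical point is either a strict saddle
or no worse than a linear predictor, under two conditions. The first is that a
weighted second moment matrix of the last hidden vector has full rank. The
second is that $U_2,\ldots,U_L$ have a common nonzero kernel vector. They leave
the removal of these conditions open, and conjecture informally that critical
points are still of good quality when the second one fails. Our results give
this a precise form for second-order stationary points: under our boundedness
assumptions the conclusion survives up to $\Ocal(1/d)$, and this error cannot be
avoided. \citet{yun2019deep} also prove a bound without rank conditions, but its
error term is small only when the network is close to the identity, and does not
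decrease with the width. \citet{chen2021resnests} treat local minima with vector
outputs and a tunable input layer. They assume that the input and the features
of the first $L-1$ units can be recovered from the hidden vector by solving a
linear system, so the width must be at least their total dimension. In a
different direction, \citet{zimmermann2026removing} show that a skip connection
removes spurious minima in certain shallow teacher--student problems with
Gaussian inputs.

Our proofs build on several known ideas. The use of convexity in
\thmref{thm:gap}, and of a small submatrix of the Hessian, follow
\citet{shamir2018resnets}. Rank-one perturbations along an unused direction are
a standard tool for factorized problems
\citep{burer2005local,bach2008convex,haeffele2017global}, and were applied to
ResNets by \citet{kawaguchi2019depth} and \citet{yun2019deep}. For factorized
semidefinite programs, \citet{bhojanapalli2018smoothed} use directions which are
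only approximately unused, and \citet{mei2017solving} obtain errors inversely
proportional to the rank. The tendency of weight decay to produce low-rank
weights is also well known (e.g. \citet{galanti2022sgd}). What we add is control
of such directions through an arbitrarily long chain of nonlinear units.

\section{Setting and Preliminaries}\label{sec:setting}

Vectors are written in bold, and $\be_i$ is the $i$-th standard basis vector. We
write $\norm{\cdot}$ for the Euclidean or operator norm, $\fro{\cdot}$ for the
Frobenius norm, $\norm{\cdot}_*$ for the nuclear norm, and $\inner{\cdot,\cdot}$
for the trace inner product. We use the standard inequalities
$\inner{X,Y}\leq\norm{X}\norm{Y}_*$ and
$\norm{XY}_*\leq\min\{\fro{X}\fro{Y},\norm{X}_*\norm{Y}\}$. Gradients and
Hessians with respect to matrices refer to the Frobenius inner product.

On input $\bx\in\reals^d$, the network computes
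\begin{equation}\label{eq:net}
\bh_0=\bx~,\qquad \bff_l=\phi_l(U_l\bh_{l-1};\bx)~,\qquad
\bh_l=\bh_{l-1}+V_l\bff_l\qquad(l=1,\ldots,L)~,
\end{equation}
and outputs $W\bh_L\in\reals^k$. Each $\phi_l$ has arbitrary input and output
dimensions, may be a deep network in its own right, and may also look at $\bx$
directly. We let $\bff$ be the concatenation of the features $\bff_l$, we let
$V=(V_1,\ldots,V_L)$, and we let $U$ be the matrices $U_l$ stacked vertically.
Thus $\bh_L=\bx+V\bff$. The symbol $\theta$ stands for $U$ together with any
parameters inside the $\phi_l$.

Since $\phi_1$ sees $\bx$, we can absorb $U_1$ into it. We therefore take
$U_1=0$ until \secref{sec:nonsmooth}, so that $\bff_1$ is an arbitrary function
of $\bx$. The case $L=k=1$ is exactly the model of \citet{shamir2018resnets}.
The width $d$ can be made larger than the dimension of the data by padding $\bx$
with zeros.

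Given a distribution over $(\bx,y)$ and a loss $\ell$, the objective is
\[
F(W,V,\theta)~=~\E\left[\ell(W\bh_L;y)\right]~,
\]
and $F_\theta(W,V)$ denotes the same function with $\theta$ held fixed. We
compare it with
\[
F_{lin}(A)=\E\left[\ell(A\bx;y)\right]\qquad\text{and}\qquad
F_{feat}(A,B)=\E\left[\ell(A\bx+B\bff;y)\right]~,
\]
where $\bff$ is frozen at the point $(W,V,\theta)$ under discussion. The second
benchmark is the stronger one. It includes $F_{lin}(A)=F_{feat}(A,0)$, as well
as every linear predictor on an intermediate vector $\bh_l$.

\begin{assumption}\label{ass:loss}
The loss $\ell(\bp;y)$ is convex and twice differentiable in $\bp$. The function
$F_{feat}$ is finite and can be differentiated twice under the expectation.
\end{assumption}

The second sentence is automatic for a finite training set. We write
$\nabla\ell$ and $\nabla^2\ell$ for the derivatives of the loss at
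$\bp=W\bh_L$.

\begin{definition}[$(\epsilon,\gamma)$-SOPSP]
A point $(W,V,\theta)$ is an $(\epsilon,\gamma)$-second-order partial stationary
point of $F$ if $\norm{\nabla F_\theta(W,V)}\leq\epsilon$ and
$\nabla^2F_\theta(W,V)\succeq-\gamma I$.
\end{definition}

This is the notion of \citet{shamir2018resnets}, with the two tolerances kept
separate. His $\epsilon$-SOPSP is the case $\gamma=\sqrt{\mu_2\epsilon}$, where
$\mu_2$ is a Lipschitz constant of the Hessian. A local minimum at which
$F_\theta$ is twice differentiable is a $(0,0)$-SOPSP.

Our boundedness assumptions concern only the point in question.

\begin{definition}[Regular point]\label{def:reg}
For $b,\mu\geq1$, a point $(W,V,\theta)$ is \emph{$(b,\mu)$-regular} if:
\begin{itemize}
\item $\fro{W}^2+\fro{U}^2\leq b^2$ and $\E\norm{\bx}^2+\fro{V}^2\leq b^2$.
\item With probability $1$, each $\phi_l(\cdot;\bx)$ is twice differentiable at
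$U_l\bh_{l-1}$, and its first and second derivatives there, $D_l$ and
$D^{(2)}_l$, have operator norm at most $\mu$. The same bound holds for
$\norm{\bff}$, $\norm{\nabla\ell}$, $\norm{\nabla^2\ell}$, and the norms of the
Jacobians
\[
J_{l,j}=(I+V_lD_lU_l)\cdots(I+V_{j+1}D_{j+1}U_{j+1})\qquad
(1\leq j\leq l\leq L,~J_{l,l}=I)~.
\]
\item $F_\theta$ is twice differentiable at $(W,V)$, and its derivatives can be
taken under the expectation. (For a finite training set, this follows from the
previous item.)
\end{itemize}
\end{definition}

\begin{remark}[Size of the constants]
Suppose that $\norm{\bx}\leq1$, the loss is cross-entropy, and the units are
$\bh\mapsto\bh+V_l\tanh(U_l\bh)$, where the input matrix of the first unit also
has norm at most $b$. Then the first item gives
$\norm{J_{l,j}}\leq\prod_i(1+\norm{V_i}\norm{U_i})\leq e^{b^2}$ and
$\norm{\bff}\leq b+b(1+b^2)e^{b^2}$. Hence we can take $\mu=e^{\Ocal(b^2)}$,
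whatever the depth, the width and the number of neurons. This is a worst-case
estimate, and the theorems depend only on the actual value of $\mu$. ReLU units
on a finite training set are covered at points where no pre-activation after the
first unit is zero. The Frobenius bounds are a real restriction: they describe
weights whose total size does not grow with $d$.
\end{remark}

\section{Competitiveness with Linear Predictors}\label{sec:comp}

The analysis centers on the matrix
\[
Q~=~\E\left[\nabla\ell\cdot\bff^\top\right]~,
\]
which measures the correlation between the errors of the network and its
features. We first show that the gap to any linear predictor is controlled by
$Q$ and the gradient (\thmref{thm:gap}). We then show that a large $Q$ forces
negative curvature (\thmref{thm:curv}). The main theorem follows from these two
facts.

\begin{theorem}\label{thm:gap}
At any point $(W,V,\theta)$, and for all matrices $A,B$ of the appropriate
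sizes,
\[
F(W,V,\theta)-F_{feat}(A,B)~\leq~\inner{\nabla_WF,\,W-A}+\inner{Q,\,AV-B}~.
\]
\end{theorem}

For a unit vector $\bz\in\reals^d$, define $\alpha(\bz),\rho(\bz)\geq0$ by
\[
\alpha(\bz)^2=\E(\bz^\top\bx)^2+\norm{V^\top\bz}^2~,\qquad
\rho(\bz)^2=\norm{W\bz}^2+\norm{U\bz}^2~.
\]
The first measures how strongly the network writes to the direction $\bz$, and
the second measures how strongly it reads from that direction.

\begin{theorem}\label{thm:curv}
Let $(W,V,\theta)$ be $(b,\mu)$-regular with
$\nabla^2F_\theta(W,V)\succeq-\gamma I$, where $\gamma\geq0$, and let
$K=16b^6\mu^9$. Then for every unit vector $\bz$, with $\alpha=\alpha(\bz)$ and
$\rho=\rho(\bz)$,
\[
\norm{Q}~\leq~K\alpha\rho+\sqrt{(K\alpha^2+\gamma)(K\rho^2+\gamma)}~.
\]
\end{theorem}

A suitable choice of $\bz$ now gives our main result.

\begin{theorem}\label{thm:main}
Let $(W,V,\theta)$ be a $(b,\mu)$-regular $(\epsilon,\gamma)$-SOPSP of $F$, and
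let $K=16b^6\mu^9$. Then for all $A,B$,
\[
F(W,V,\theta)~\leq~F_{feat}(A,B)+\epsilon\left(b+\fro{A}\right)
+\tau\left(b\fro{A}+\norm{B}_*\right)~,
\]
where $\tau$ can be chosen as follows.
\begin{enumerate}
\item[(a)] For any $L,k,d$ and any sizes of the units,
\[
\tau~=~\gamma+\frac{2Kb^2}{d}~.
\]
\item[(b)] If $\nu:=\dim\ker U-k+1\geq1$, one can also take
\[
\tau~=~\gamma+\sqrt{2Kb\epsilon}+2b\sqrt{K\gamma/\nu}~.
\]
\end{enumerate}
\end{theorem}

With $\epsilon\leq 1$ and $\gamma=\Theta(\sqrt{\epsilon})$, part (a) gives the
rate $\Ocal(\sqrt{\epsilon}+1/d)$. For one unit we have $U=0$ and $\nu=d-k+1$,
so part (b) gives $\Ocal(\sqrt{\epsilon}+\epsilon^{1/4}/\sqrt{d-k+1})$. Setting
$\epsilon=\gamma=0$ in part (a), we obtain the following.

\begin{corollary}\label{cor:local}
In a network with any number of units and outputs, every $(b,\mu)$-regular local
minimum satisfies, for all $r>0$,
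\[
F(W,V,\theta)~\leq~\min_{A:\fro{A}\leq r}F_{lin}(A)+\frac{32\,(b\mu)^9\,r}{d}~.
\]
\end{corollary}

\citet{shamir2018resnets} assumes Lipschitz bounds on the derivatives of
$F_\theta$ and a spectral bound on $V$, rather than regularity. For one unit, a
variant of the argument works under assumptions of that form. This answers the
question in Remark~2 of his paper for $k\leq d$.

\begin{theorem}\label{thm:vec}
Let $L=1$ and $k\leq d$, and let $(W,V,\theta)$ be an $(\epsilon,\gamma)$-SOPSP
with $\max\{\fro{W},\norm{V}\}\leq b$. Suppose that
$\norm{\nabla^2F_\theta(W,V)}\leq\mu_1$, and that
$W'\mapsto\nabla^2F_\theta(W',V)$ is $\mu_2$-Lipschitz on $\{\fro{W'}\leq b\}$.
Then for all $A,B$,
\[
F(W,V,\theta)\leq F_{feat}(A,B)+\epsilon(b+\fro{A})
+\max\left\{4\sqrt{\mu_1\gamma},\sqrt[3]{16\mu_1\mu_2\epsilon}\right\}
\left(b\norm{A}_*+\norm{B}_*\right).
\]
\end{theorem}

We have not tried to optimize the powers of $b$ and $\mu$ in \thmref{thm:main}.
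The dependence on $d$ and $\gamma$, however, is the right one, already for
scalar outputs.

\begin{theorem}\label{thm:lower}
Let $k=1$ and $d\geq1$. Each of the following occurs for some finitely supported
distribution, some loss satisfying Assumption~\ref{ass:loss}, and some choice of
polynomial units.
\begin{enumerate}
\item[(a)] $L=2$, and a $(3,4)$-regular point is a local minimum of $F$ with
respect to all parameters, yet $F\geq F_{lin}(\be_1^\top)+1/d$ at that point.
\item[(b)] $L=1$, and for a given $\gamma\in(0,1]$, a $(3,4)$-regular point is a
$(0,\gamma)$-SOPSP, yet
$F=F_{lin}(\be_1^\top)+\frac18(\gamma+\sqrt{\gamma/d})$ at that point.
\end{enumerate}
\end{theorem}

Thus, for fixed $b\geq3$ and $\mu\geq4$, the worst-case gap between an
$(\epsilon,\sqrt{\epsilon})$-SOPSP and a linear predictor of norm at most $1$ is
\[
\Theta\left(\sqrt{\epsilon}+\frac1d\right)\ \text{ over all networks,}\qquad
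\Theta\left(\sqrt{\epsilon}+\frac{\epsilon^{1/4}}{\sqrt d}\right)\
\text{ when }L=k=1~,
\]
for $\epsilon\in[0,1]$. When $d=1$, the objective in part (b) is a polynomial in
two variables with bounded degree and coefficients. Its Lipschitz constants on a
fixed ball are therefore bounded, so the exponent $1/4$ in Shamir's theorem
cannot be improved without using the width. The point in part (a) satisfies the
first condition of \citet{yun2019deep}, which shows that their second condition
cannot simply be dropped.

\section{Effects of Norm and Regularization}\label{sec:norm}

The bounds above deteriorate as the weights grow. \citet{shamir2018resnets}
showed that this is unavoidable for $F$ itself, and that adding weight decay can
create a new spurious local minimum. His example has $k=d=1$. The situation is
much better when $d$ is larger than $k$. Consider one unit, and the objective
\[
G(W,V,\theta)~=~F(W,V,\theta)+\frac{\lambda}{2}\left(\fro{W}^2+\fro{V}^2\right)~,
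\qquad\lambda>0~.
\]

\begin{theorem}\label{thm:decay}
Let $L=1$ and $k<d$, and suppose that $\nabla^2\ell\preceq\beta I$ and
$\E\norm{\bx}^2<\infty$. Let $\kappa$ be the $(k+1)$-th smallest eigenvalue of
$\E[\bx\bx^\top]$, and let $\lambda\geq\beta\kappa$. If $(W,V,\theta)$ is an
$(\epsilon,\lambda)$-SOPSP of $G$ with
$\beta\epsilon^2\,\E\norm{\bff}^2\leq\lambda^3$, then for all $A,B$,
\[
F(W,V,\theta)~\leq~F_{feat}(A,B)+48\lambda\fro{A}^2+4\lambda\norm{B}_*
+\frac{6\epsilon^2}{\lambda}~.
\]
\end{theorem}

Neither $\norm{W}$ nor $\norm{V}$ appears in the statement. Since $d-k$
eigenvalues are at least $\kappa$, we have $\kappa\leq\E\norm{\bx}^2/(d-k)$.
Hence the choice $\lambda=\beta\E\norm{\bx}^2/(d-k)$, which requires no
knowledge of the unit, makes every local minimum of $G$ competitive up to
$\Ocal(1/(d-k))$. If $\bx$ is padded with $k+1$ zeros, then $\kappa=0$, and any
$\lambda>0$ is allowed.

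\section{Non-Smooth Deep Networks with a Tunable Input Layer}\label{sec:nonsmooth}

\thmref{thm:main} requires all units after the first to be differentiable at the
point. Without this assumption, width alone does not help.

\begin{example}\label{ex:relu}
Take the single example $(\bx,y)=(\be_1,1)$, the loss $\frac12(p-y)^2$, two ReLU
units without biases, and $W=\be_1^\top$. The first unit computes
$\bh_1=\bx-\be_1[\be_1^\top\bx]_+=\bzero$. The second has $2d$ neurons, with
input weights $\pm c_i\be_i$ and output weights $-c_i\be_1$, where $c_1^2=2$ and
$c_i^2=1/d$ for $i\geq2$. The squares of all the weights sum to at most $15$.
The map from $\bh_1$ to the output is
\[
\bh~\mapsto~\be_1^\top\bh-\sum_{i=1}^dc_i^2\,|\be_i^\top\bh|~,
\]
which is strictly negative on the unit sphere. By compactness and positive
homogeneity, this map is nonpositive everywhere for all nearby parameters. So
the point is a local minimum, with value $1/2$, whereas
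$F_{lin}(\be_1^\top)=0$.
\end{example}

The example relies on small weights which read every direction of $\reals^d$
while contributing nothing to the output. Weight decay removes such weights. We
now show that this is enough to restore a guarantee, if the architecture is
changed slightly by adding a tunable input layer. (The example is unaffected by
that change alone.)

In this section $\bx$ has any dimension, $\bff_0=\bx$, and $\bh_0=V_0\bx$. The
rest of \eqref{eq:net} is unchanged, and $U_1$ is tunable. We include $\bff_0$
in $\bff$ and $V_0$ in $V$, so that $\bh_L=V\bff$. Let $R$ be the matrix $U$
stacked on top of $W$, and let
\[
G(W,U,V)~=~\E\left[\ell(W\bh_L;y)\right]
+\frac{\lambda}{2}\left(\fro{R}^2+\fro{V}^2\right)~,\qquad\lambda>0~.
\]
Any parameters inside the $\phi_l$ are held fixed, so the result also applies to
local minima with respect to all parameters.

\begin{theorem}\label{thm:deepdecay}
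Let $(W,U,V)$ be a local minimum of $G$, and suppose that one of the following
holds.
\begin{enumerate}
\item[(a)] The input $\bx$ takes at most $n$ values, and $d>n$. The functions
$\phi_l$ are arbitrary.
\item[(b)] We have $\norm{\bx}\leq1$, the functions $\ell(\cdot;y)$ and
$\phi_l(\cdot;\bx)$ are $1$-Lipschitz, $\phi_l(\bzero;\bx)=\bzero$, and
\[
d>\frac{16C^4}{\lambda^2}~,\qquad\text{where}\quad
C=1+\fro{R}\fro{V}\prod_{l=1}^L\left(1+\norm{U_l}\norm{V_l}\right)~.
\]
\end{enumerate}
Then
\[
\E\left[\ell(W\bh_L;y)\right]+\lambda\fro{W}^2
~\leq~\inf_B\left\{\E\left[\ell(B\bff;y)\right]+\lambda\norm{B}_*\right\}
~\leq~\inf_A\left\{F_{lin}(A)+\lambda\norm{A}_*\right\}~.
\]
\end{theorem}

Part (a) needs no bound on the weights, and not even continuity of the units.
Part (b) applies to ReLU networks and any distribution on the unit ball. For a
nonnegative loss, a point with $G\leq G_0$ has
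$\fro{R}\fro{V}\leq G_0/\lambda$, and so $C\leq1+(G_0/\lambda)e^{G_0/\lambda}$.
On this sublevel set, the required width depends only on $G_0$ and $\lambda$,
although this estimate is exponential in $G_0/\lambda$. We do not know whether
either width threshold is optimal.

\section{Proofs}\label{sec:proofs}

Throughout, we write $\sigma=\norm{Q}$, and fix unit vectors $\bu,\bv$ with
$Q\bv=\sigma\bu$. We split $\bv$ into blocks $\bv_l$ matching the features
$\bff_l$.

\subsection{Proof of \thmref{thm:gap}}

By convexity of the loss,
\[
F(W,V,\theta)-F_{feat}(A,B)~\leq~
\E\left[\nabla\ell^\top(W\bh_L-A\bx-B\bff)\right]~.
\]
Since $\bx=\bh_L-V\bff$, the vector in parentheses equals
$(W-A)\bh_L+(AV-B)\bff$. The claim follows from
$\nabla_WF=\E[\nabla\ell\cdot\bh_L^\top]$ and the definition of $Q$.

\subsection{Proof of \thmref{thm:curv}}

We restrict the objective to a plane, by defining
\[
\psi(s,t)~=~F_\theta\left(W+s\,\bu\bz^\top,~V+t\,\bz\bv^\top\right)~.
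\]
Let $\psi_{ss},\psi_{st},\psi_{tt}$ be its second derivatives at the origin. The
two directions spanning the plane are orthonormal, so
$\nabla^2\psi(0,0)+\gamma I$ is positive semidefinite. Hence
\begin{equation}\label{eq:minor}
|\psi_{st}|~\leq~\sqrt{(\psi_{ss}+\gamma)(\psi_{tt}+\gamma)}~,
\end{equation}
and both factors under the root are nonnegative.

Let dots denote derivatives with respect to $t$ at $t=0$, for a fixed example.
Differentiating the identity
$\bh_l(t)=\bx+\sum_{j\leq l}(V_j+t\bz\bv_j^\top)\bff_j(t)$ gives
\begin{align}
\dot\bh_l&=\xi_l\bz+\sum_{j\leq l}V_j\dot\bff_j~,&
\xi_l&:=\sum_{j\leq l}\bv_j^\top\bff_j~,\label{eq:hdot}\\
\ddot\bh_l&=\zeta_l\bz+\sum_{j\leq l}V_j\ddot\bff_j~,&
\zeta_l&:=2\sum_{j\leq l}\bv_j^\top\dot\bff_j~.\label{eq:hddot}
\end{align}
By Cauchy--Schwarz, $|\xi_l|\leq\norm{\bff}\leq\mu$ and
$|\zeta_l|\leq2\norm{\dot\bff}$. The perturbed output is
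$(W+s\bu\bz^\top)\bh_L(t)$. We have
$\bz^\top\dot\bh_L=\bv^\top\bff+\bz^\top V\dot\bff$ and
$\E[(\bu^\top\nabla\ell)(\bv^\top\bff)]=\bu^\top Q\bv=\sigma$, so the chain rule
gives
\begin{align}
\psi_{ss}&=\E\left[(\bz^\top\bh_L)^2\,\bu^\top\nabla^2\ell\,\bu\right]~,
\label{eq:ss}\\
\psi_{tt}&=\E\left[(W\dot\bh_L)^\top\nabla^2\ell\,(W\dot\bh_L)\right]
+\E\left[\nabla\ell^\top W\ddot\bh_L\right]~,\label{eq:tt}\\
\psi_{st}&=\sigma+\E\left[(\bz^\top\bh_L)\,\bu^\top\nabla^2\ell\,W\dot\bh_L\right]
+\E\left[(\bu^\top\nabla\ell)\,\bz^\top V\dot\bff\right]~.\label{eq:st}
\end{align}

To bound these terms without a factor depending on $L$, we use the following
lemma. As with $\bff$, a bold letter without an index denotes the concatenation
of the indexed vectors.

\begin{lemma}\label{lem:prop}
At a $(b,\mu)$-regular point, suppose that
$\ba_l=D_lU_l\sum_{j<l}V_j\ba_j+\bc_l$ for $l=1,\ldots,L$. Then
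\[
\max_l\Big\|\sum_{j\leq l}V_j\ba_j\Big\|\leq b\mu\norm{\bc}
\qquad\text{and}\qquad\norm{\ba}\leq2b^2\mu^2\norm{\bc}~.
\]
\end{lemma}

\begin{proof}
The partial sums $\br_l=\sum_{j\leq l}V_j\ba_j$ satisfy $\br_0=\bzero$ and
$\br_l=(I+V_lD_lU_l)\br_{l-1}+V_l\bc_l$. Therefore
$\br_l=\sum_{j\leq l}J_{l,j}V_j\bc_j$, and
\[
\norm{\br_l}\leq\mu\sum_j\norm{V_j}\norm{\bc_j}\leq\mu\fro{V}\norm{\bc}\leq
b\mu\norm{\bc}~.
\]
It follows that $\norm{\ba_l}\leq b\mu^2\norm{U_l}\norm{\bc}+\norm{\bc_l}$.
Taking the Euclidean norm over $l$, and using $\sum_l\norm{U_l}^2\leq b^2$, we
get $\norm{\ba}\leq(b^2\mu^2+1)\norm{\bc}$.
\end{proof}

\paragraph{First derivatives.}
Let $\bg_l=U_l\dot\bh_{l-1}$, so that $\dot\bff_l=D_l\bg_l$. By \eqref{eq:hdot},
\lemref{lem:prop} applies to $\ba=\dot\bff$ with $\bc_l=\xi_{l-1}D_lU_l\bz$.
Here $\norm{\bc}\leq\mu^2\norm{U\bz}\leq\mu^2\rho$, and so
\begin{equation}\label{eq:first}
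\max_l\Big\|\sum_{j\leq l}V_j\dot\bff_j\Big\|\leq b\mu^3\rho~,\qquad
\norm{\dot\bff}\leq2b^2\mu^4\rho~.
\end{equation}
Using \eqref{eq:hdot} again, we have
$\norm{\bg_l}\leq\mu\norm{U_l\bz}+b\mu^3\rho\norm{U_l}$ and
$\norm{W\dot\bh_L}\leq\mu\norm{W\bz}+b\mu^3\rho\norm{W}$. Hence
\begin{equation}\label{eq:first2}
\norm{\bg}\leq2b^2\mu^3\rho~,\qquad\norm{W\dot\bh_L}\leq2b^2\mu^3\rho~.
\end{equation}

\paragraph{Second derivatives.}
We have $\ddot\bff_l=D_lU_l\ddot\bh_{l-1}+D^{(2)}_l[\bg_l,\bg_l]$. By
\eqref{eq:hddot}, the lemma applies to $\ba=\ddot\bff$ with
$\bc_l=\zeta_{l-1}D_lU_l\bz+D^{(2)}_l[\bg_l,\bg_l]$. Since
$|\zeta_l|\leq4b^2\mu^4\rho$, this vector satisfies
\[
\norm{\bc}~\leq~4b^2\mu^5\rho^2+\mu\norm{\bg}^2~\leq~8b^4\mu^7\rho^2~.
\]
Thus $\norm{V\ddot\bff}\leq8b^5\mu^8\rho^2$, and
\begin{equation}\label{eq:second}
\norm{W\ddot\bh_L}~\leq~|\zeta_L|\,\norm{W\bz}+b\norm{V\ddot\bff}
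~\leq~12b^6\mu^8\rho^2~.
\end{equation}

\paragraph{Conclusion.}
From $\bh_L=\bx+V\bff$ we get
$\E(\bz^\top\bh_L)^2\leq2\E(\bz^\top\bx)^2+2\mu^2\norm{V^\top\bz}^2
\leq2\mu^2\alpha^2$. Also, $|\bz^\top V\dot\bff|\leq\alpha\norm{\dot\bff}$.
Substituting these bounds and Eqs.~(\ref{eq:first})--(\ref{eq:second}) into
Eqs.~(\ref{eq:ss})--(\ref{eq:st}) gives
\begin{align*}
\psi_{ss}&\leq2\mu^3\alpha^2\leq K\alpha^2~,\\
\psi_{tt}&\leq4b^4\mu^7\rho^2+12b^6\mu^9\rho^2\leq K\rho^2~,\\
|\psi_{st}-\sigma|&\leq(2\sqrt2+2)\,b^2\mu^5\alpha\rho\leq K\alpha\rho~.
\end{align*}
Together with \eqref{eq:minor}, these prove the theorem.

\subsection{Proof of \thmref{thm:main}}

By \thmref{thm:gap}, the gap is at most $\epsilon\fro{W-A}+\sigma\norm{AV-B}_*$.
Since $\fro{W}\leq b$ and $\norm{AV}_*\leq b\fro{A}$, it suffices to prove that
$\sigma\leq\tau$. We may assume that $\sigma>0$. For any orthonormal vectors
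$\bz_1,\ldots,\bz_m$, regularity gives
\begin{equation}\label{eq:trace}
\sum_{i=1}^m\alpha(\bz_i)^2\leq b^2\qquad\text{and}\qquad
\sum_{i=1}^m\rho(\bz_i)^2\leq b^2~.
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:trace}, some standard basis vector has
$\alpha^2+\rho^2\leq2b^2/d$. Applying the inequality between the arithmetic and
geometric means to both terms in \thmref{thm:curv}, we get
\[
\sigma~\leq~K(\alpha^2+\rho^2)+\gamma~\leq~\frac{2Kb^2}{d}+\gamma~.
\]

\paragraph{Part (b).}
Suppose first that $\nu\geq2$. The subspace $\ker U\cap\ker W$ has dimension at
least $\nu-1\geq\nu/2$. By \eqref{eq:trace}, it contains a unit vector with
$\alpha^2\leq2b^2/\nu$, and this vector has $\rho=0$. \thmref{thm:curv} gives
\[
\sigma~\leq~\sqrt{(K\alpha^2+\gamma)\gamma}~\leq~\gamma+b\sqrt{2K\gamma/\nu}
~\leq~\tau~.
\]

Now suppose that $\nu=1$, so that $\dim\ker U=k$. Let $\bz\in\ker U$ be a unit
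vector, and replace $V$ by $V+t\bz\bv^\top$. By induction on $l$, each $\bh_l$
changes only by a multiple of $\bz$, and no feature changes. The output
therefore changes by $t(\bv^\top\bff)W\bz$, and the derivative of $F$ in this
direction is $(W\bz)^\top Q\bv=\sigma\,\bu^\top W\bz$. Consequently,
\[
|\bu^\top W\bz|\leq\epsilon/\sigma\qquad\text{for every unit vector }
\bz\in\ker U~.
\]
In an orthonormal basis of $\ker U$, the restriction of $W$ is a $k\times k$
matrix $\tilde W$, and we have shown that
$\norm{\tilde W^\top\bu}\leq\epsilon/\sigma$. A square matrix and its transpose
have the same singular values. Hence some unit vector $\bz\in\ker U$ has
$\rho=\norm{W\bz}\leq\epsilon/\sigma$. We also have $\alpha,\rho\leq b$, so
\thmref{thm:curv} gives
\[
\sigma~\leq~K\alpha\rho+(\sqrt K\alpha+\sqrt\gamma)(\sqrt K\rho+\sqrt\gamma)
~\leq~\frac{2Kb\epsilon}{\sigma}+2b\sqrt{K\gamma}+\gamma~.
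\]
If $\sigma\leq\sqrt{2Kb\epsilon}$, we are done. Otherwise, the first term on the
right is at most $\sqrt{2Kb\epsilon}$, and again $\sigma\leq\tau$.

\subsection{Proof of \thmref{thm:vec}}

By \thmref{thm:gap} and the bound $\norm{AV}_*\leq b\norm{A}_*$, it suffices to
bound $\sigma$ by the stated maximum. We may assume that $\sigma>0$. We may also
assume that $\gamma\leq\mu_1$, since the Hessian is at least $-\mu_1I$ in any
case.

There is a unit vector $\bz$ with $\norm{W\bz}\leq\epsilon/\sigma$. If $k<d$,
take $\bz\in\ker W$. If $k=d$, note that $\nabla_VF=W^\top Q$, so
$\sigma\norm{W^\top\bu}=\norm{W^\top Q\bv}\leq\epsilon$, and the square matrix
$W$ has a singular value of at most $\epsilon/\sigma$.

Define $\psi$ as before. For one unit we have $F_\theta(W,V)=F_{feat}(W,WV)$,
and the features do not depend on $V$. So Eqs.~(\ref{eq:ss})--(\ref{eq:st}) hold
under Assumption~\ref{ass:loss} alone, with $\dot\bff=\bzero$ and
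$\ddot\bh_1=\bzero$. Writing $\ba=(\bz^\top\bh_1)\bu$ and
$\bc=(\bv^\top\bff)W\bz$, they become
\begin{equation}\label{eq:oneunit}
\psi_{ss}=\E[\ba^\top\nabla^2\ell\,\ba]~,\qquad
\psi_{tt}=\E[\bc^\top\nabla^2\ell\,\bc]~,\qquad
\psi_{st}=\sigma+\E[\ba^\top\nabla^2\ell\,\bc]~.
\end{equation}
Since $\nabla^2\ell\succeq0$, Cauchy--Schwarz gives
$|\psi_{st}-\sigma|\leq\sqrt{\psi_{ss}\psi_{tt}}$. By assumption,
$\psi_{ss}\leq\mu_1$. To bound $\psi_{tt}$, consider $W'=W(I-\bz\bz^\top)$,
which satisfies $\fro{W'}\leq b$ and $\fro{W-W'}=\norm{W\bz}$. The function
$t\mapsto F_\theta(W',V+t\bz\bv^\top)$ is constant, so the Lipschitz assumption
yields $\psi_{tt}\leq\mu_2\norm{W\bz}\leq\mu_2\epsilon/\sigma$. By
\eqref{eq:minor},
\[
\sigma^2~\leq~4(\psi_{ss}+\gamma)(\psi_{tt}+\gamma)
~\leq~8\mu_1\left(\frac{\mu_2\epsilon}{\sigma}+\gamma\right)~.
\]
Hence either $\sigma^2\leq16\mu_1\gamma$ or $\sigma^3\leq16\mu_1\mu_2\epsilon$.

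\subsection{Proof of \thmref{thm:lower}}

In both constructions, each unit has a single feature, so each $V_l$ is a vector
in $\reals^d$. We write $W=\bw^\top$.

\paragraph{Part (a).}
Let $\ell(p;y)=H(p-y)$, where $H(0)=H'(0)=0$ and
$H''(t)=\min\{1,\max\{0,2-|t|\}\}$. This is a smoothed Huber loss. It satisfies
$H(t)\leq t^2/2$, with equality on $[-1,1]$. It also satisfies $|H'|\leq3/2$,
and $H'(t)=-3/2$ for $t\leq-2$. The distribution is
\[
(\bx,y)=\begin{cases}
(\pm\be_i,\,-1/d)&\text{with probability }\frac{1}{4d}\text{ each, for }
i=1,\ldots,d~,\\[2pt]
(\pm2\be_1,\,4)&\text{with probability }\frac14\left(1\pm\frac1d\right)~.
\end{cases}
\]
The units have no internal parameters, and are given by
\[
f_1=\frac{x_1-x_1^3}{3}~,\qquad
\phi_2(\mathbf{t})=t_1+\frac{t_1^2}{d}+\sum_{i=2}^dt_i^2~.
\]
For any values of the parameters, the output equals
$\bom^\top\bh_1-\bh_1^\top M\bh_1$, where
\[
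\bom=\bw+(\bw^\top V_2)U_2^\top\be_1~,\qquad
M=-(\bw^\top V_2)\,U_2^\top\mathrm{diag}(1/d,1,\ldots,1)\,U_2~.
\]
On the inputs $\pm\be_i$ we have $f_1=0$ and $\bh_1=\pm\be_i$. On the inputs
$\pm2\be_1$ we have $f_1=\mp2$ and $\bh_1=\pm2\bde$, where $\bde=\be_1-V_1$.

Consider the point
\[
\bw=V_1=\be_1~,\qquad V_2=-\be_1~,\qquad
U_2=\mathrm{diag}(1,d^{-1/2},\ldots,d^{-1/2})~.
\]
Here $\bom=\bde=\bzero$ and $M=I/d$. Let $F_0$ be the value of $F$ at this
point. For all nearby parameters, the errors $p-y$ lie in $[-1,1]$ on the first
group of examples, and below $-2$ on the second group. Summing the two
contributions gives
\begin{equation}\label{eq:lower}
F-F_0~=~\frac{1}{4d}\left(\norm{\bom}^2+\sum_{i=1}^d\Big(M_{ii}-\frac1d\Big)^2
\right)-\frac{3}{2d}\,\bom^\top\bde+3\,\bde^\top M\bde~.
\end{equation}
In a small enough neighborhood we have $M\succeq\frac{3}{4d}I$, and then the
right-hand side is at least $\frac{1}{4d}\norm{\bom-3\bde}^2\geq0$. So the point
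is a local minimum with respect to $(\bw,V_1,V_2,U_2)$.

The predictions of $\bx\mapsto\be_1^\top\bx$ are obtained by substituting
$\bom=\bde=\be_1$ and $M=0$ in the expressions above. The errors on the second
group are still at most $-2$, and $H(t)\leq t^2/2$ everywhere. So
\eqref{eq:lower} remains valid as an upper bound, and
\[
F_{lin}(\be_1^\top)-F_0~\leq~\frac{1}{4d}\left(1+\frac1d\right)-\frac{3}{2d}
~\leq~-\frac1d~.
\]

It remains to check regularity. We have $\fro{W}^2+\fro{U}^2\leq3$ and
$\E\norm{\bx}^2+\fro{V}^2=9/2$. The argument of $\phi_2$ is $\bzero$,
$\pm\be_1$, or $\pm\be_i/\sqrt d$ with $i\geq2$. Therefore $\norm{\bff}\leq2$,
$\norm{D_2}\leq3$, $\norm{D_2^{(2)}}\leq2$ and $\norm{J_{2,1}}\leq4$, and the
point is $(3,4)$-regular. Finally, on the first group of examples $\ell''=1$,
and $\bh_2$ takes the values $-\be_1/d$ and $\pm\be_i-\be_1/d$ for $i\geq2$.
These span $\reals^d$, so $\E[\ell''\,\bh_2\bh_2^\top]$ has full rank. This is
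the first condition of \citet{yun2019deep}.

\paragraph{Part (b).}
Let $q=\frac14(\gamma+\sqrt{\gamma/d})\leq\frac12$, and take the loss
$\frac12(p-y)^2$ with $y=x_1$, so that $F_{lin}(\be_1^\top)=0$. Let $\bx=\be_1$
with probability $q$, and $\bx=\be_i$ with probability $\frac{1}{2d}$ for each
$i\geq2$. With the remaining probability, which is at least $\frac{1}{2d}$, let
$\bx=\bzero$. The feature is $f_1=1-2x_1-\sum_{i\geq2}x_i$.

Consider the point $\bw=\bzero$, $V=\be_1$. It is $(3,4)$-regular, since
$\norm{\bx},|f_1|,|y|\leq1$, and its value is $F=q/2$. The vector $\bh_1$ equals
$\bzero$ on the input $\be_1$, equals $\be_1$ on the input $\bzero$, and equals
$\be_i$ on the input $\be_i$ for $i\geq2$. Hence
$\nabla_{\bw}F=-\E[y\bh_1]=\bzero$. Also, $\nabla_VF=\bzero$, because
$\bw=\bzero$. The quadratic form of the Hessian in a direction $(\ba,\bc)$ is
\[
\E(\ba^\top\bh_1)^2-2\,\E[yf_1]\,\ba^\top\bc~\geq~
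\frac{\norm{\ba}^2}{2d}+2q\,\ba^\top\bc~.
\]
This is at least $-\gamma(\norm{\ba}^2+\norm{\bc}^2)$, because
$q^2\leq\frac18(\gamma^2+\gamma/d)\leq\gamma(\gamma+\frac{1}{2d})$.

\subsection{Proof of \thmref{thm:decay}}

The eigenvectors of $\E[\bx\bx^\top]$ for its $k+1$ smallest eigenvalues span a
space of dimension $k+1$, which must intersect $\ker W$ nontrivially. So there
is a unit vector $\bz$ with $W\bz=\bzero$ and $\E(\bz^\top\bx)^2\leq\kappa$. The
gradient condition gives
\begin{equation}\label{eq:gradV}
\fro{W^\top Q+\lambda V}\leq\epsilon~.
\end{equation}
Multiplying on the left by $\bz^\top$, we get
$\norm{V^\top\bz}\leq\epsilon/\lambda$. For this $\bz$, \eqref{eq:oneunit} gives
$\psi_{tt}=0$, $\psi_{st}=\sigma$, and
\[
\psi_{ss}~\leq~\beta\,\E(\bz^\top\bh_1)^2~\leq~
2\beta\kappa+\frac{2\beta\epsilon^2}{\lambda^2}\,\E\norm{\bff}^2~\leq~4\lambda~.
\]
The Hessian of $G$ in $(W,V)$ is $\nabla^2F_\theta+\lambda I$, so
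$\nabla^2F_\theta\succeq-2\lambda I$. Applying \eqref{eq:minor} with
$\gamma=2\lambda$, we get $\sigma^2\leq12\lambda^2$, and in particular
$\sigma\leq4\lambda$.

Let $w=\fro{W}$ and $r=\fro{A}$. By \eqref{eq:gradV},
$\fro{V}\leq(\epsilon+\sigma w)/\lambda$, and so
\[
\inner{Q,AV-B}~\leq~\sigma r\fro{V}+\sigma\norm{B}_*
~\leq~4\epsilon r+12\lambda rw+4\lambda\norm{B}_*~.
\]
Since $\fro{\nabla_WF+\lambda W}\leq\epsilon$, we also have
\[
\inner{\nabla_WF,W-A}~\leq~\epsilon(w+r)-\lambda w^2+\lambda rw~.
\]
We add these two bounds, apply \thmref{thm:gap}, and maximize over $w$:
\begin{align*}
F-F_{feat}(A,B)-4\lambda\norm{B}_*
&\leq-\lambda w^2+(\epsilon+13\lambda r)w+5\epsilon r\\
&\leq\frac{\epsilon^2}{4\lambda}+\frac{23}{2}\epsilon r+\frac{169}{4}\lambda r^2
~\leq~\frac{6\epsilon^2}{\lambda}+48\lambda r^2~.
\end{align*}
The last step uses $2\epsilon r\leq\epsilon^2/\lambda+\lambda r^2$.

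\subsection{Proof of \thmref{thm:deepdecay}}

Call a unit vector $\bz\in\reals^d$ \emph{unused} if $R\bz=\bzero$ and
$V^\top\bz=\bzero$. We first show that the conclusion holds whenever an unused
vector exists, and then find one in each of the two cases.

Suppose that $\bz$ is unused. Replace $W$ by $W-t\bu\bz^\top$, and $V$ by
$V+t\bz\bv^\top$. Since $U\bz=\bzero$, the features do not change. The output
becomes $(WV-t^2\bu\bv^\top)\bff$, and the penalty increases by exactly
$\lambda t^2$. Thus $G$ changes by $(\lambda-\sigma)t^2+o(t^2)$, and local
minimality forces $\sigma\leq\lambda$. The function $G$ is differentiable in
$W$, so we also have $QV^\top+\lambda W=0$, which gives
$\inner{Q,WV}=-\lambda\fro{W}^2$. By convexity, for every $B$,
\[
\E[\ell(WV\bff;y)]-\E[\ell(B\bff;y)]~\leq~\inner{Q,WV-B}
~\leq~-\lambda\fro{W}^2+\lambda\norm{B}_*~.
\]
This is the first inequality of the theorem. The second follows by taking
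$B=(A,0,\ldots,0)$.

\paragraph{Part (a).}
Since $d>n$, there is a unit vector $\bz$ such that $\bz^\top\bh_L=0$ on every
input. We show that $\bz$ is unused, working backwards from the output. Let
$P_t=I-t\bz\bz^\top$ for $t\in(0,1)$. For any matrix $X$ with $d$ columns,
$\fro{XP_t}<\fro{X}$ unless $X\bz=\bzero$.

Replacing $W$ by $WP_t$ changes no output. At a local minimum it cannot reduce
the penalty for small $t$, so $W\bz=\bzero$. Now fix $l\in\{0,\ldots,L\}$, and
assume that
\[
\bz^\top\bh_l=0\ \text{ on every input,}\qquad\text{and}\qquad
U_j\bz=\bzero\ \text{ for all }j>l~.
\]
This holds for $l=L$. Replacing $V_l$ by $P_tV_l$ adds a multiple of $\bz$ to
$\bh_l$. Neither the later units nor $W$ read this direction, so no output
changes. Therefore $V_l^\top\bz=\bzero$. If $l\geq1$, it follows that
\[
\bz^\top\bh_{l-1}=\bz^\top\bh_l-\bz^\top V_l\bff_l=0
\]
on every input. Replacing $U_l$ by $U_lP_t$ then changes no feature, and so
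$U_l\bz=\bzero$. This establishes the assumption for $l-1$. Continuing down to
$l=0$, we conclude that $\bz$ is unused.

\paragraph{Part (b).}
Write $U_{L+1}=W$, and let $\phi_{L+1}$ be the identity. Consider a block matrix
$M=(M_{l,j})$ of the same shape as $RV$, where $1\leq l\leq L+1$ and
$0\leq j\leq L$. Define
\[
\bg_0(M)=\bx~,\qquad
\bg_l(M)=\phi_l\Big(\sum_{j<l}M_{l,j}\,\bg_j(M)\,;\,\bx\Big)~,\qquad
\Psi(M)=\E\left[\ell(\bg_{L+1}(M);y)\right]~.
\]
For $M=RV$, the vectors $\bg_l(M)$ are the features and the output of the
network. So, for all values of the parameters,
\[
G~=~\Psi(RV)+\frac\lambda2\left(\fro{R}^2+\fro{V}^2\right)~.
\]

\begin{lemma}\label{lem:lip}
The function $\Psi$ is $4C^2$-Lipschitz in the Frobenius norm on the ball of
radius $1/(2C)$ around $RV$.
\end{lemma}

\begin{proof}
We start with a general estimate. Suppose that vectors $\ba_0,\ldots,\ba_{L+1}$
and numbers $\eta_l\geq0$ satisfy
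\begin{equation}\label{eq:rec}
\norm{\ba_0}\leq\eta_0~,\qquad
\norm{\ba_l}\leq\norm{U_l}\,\Big\|\sum_{j<l}V_j\ba_j\Big\|+\eta_l
\quad(1\leq l\leq L+1)~.
\end{equation}
We claim that $\norm{\ba}\leq C\norm{\bet}$. The partial sums
$\br_l=\sum_{j\leq l}V_j\ba_j$ satisfy $\norm{\br_0}\leq\norm{V_0}\eta_0$ and
\[
\norm{\br_l}\leq(1+\norm{U_l}\norm{V_l})\norm{\br_{l-1}}+\norm{V_l}\eta_l
\qquad(1\leq l\leq L)~.
\]
Hence $\norm{\br_l}\leq\Lambda\fro{V}\norm{\bet}$ for all $l\leq L$, where
$\Lambda=\prod_{j=1}^L(1+\norm{U_j}\norm{V_j})$. Substituting this into
\eqref{eq:rec}, and taking the Euclidean norm over $l$, we get
$\norm{\ba}\leq(\fro{R}\Lambda\fro{V}+1)\norm{\bet}=C\norm{\bet}$.

Now let $M=RV+E$ with $\fro{E}\leq1/(2C)$, and let $E_l$ be the $l$-th block row
of $E$. The functions $\phi_l$ are $1$-Lipschitz and vanish at zero. So
$\ba=\bg(M)$ satisfies \eqref{eq:rec} with $\eta_0=1$ and
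$\eta_l=\fro{E_l}\norm{\ba}$. This gives $\norm{\ba}\leq C+\frac12\norm{\ba}$,
that is, $\norm{\bg(M)}\leq2C$.

Let $M'$ be a second point of the ball, and put $\ba=\bg(M)-\bg(M')$. The two
arguments of $\phi_l$ differ by
\[
\sum_{j<l}(U_lV_j+E_{l,j})\ba_j+\sum_{j<l}(M-M')_{l,j}\,\bg_j(M')~.
\]
So \eqref{eq:rec} holds with $\eta_0=0$ and
$\eta_l=\fro{E_l}\norm{\ba}+2C\fro{(M-M')_l}$. This gives
$\norm{\ba}\leq\frac12\norm{\ba}+2C^2\fro{M-M'}$, and hence
$\norm{\ba_{L+1}}\leq4C^2\fro{M-M'}$. The lemma follows because the loss is
$1$-Lipschitz.
\end{proof}

We use the following first-order condition for Lipschitz functions
\citep[Props.~2.1.2, 2.3.2 and 2.3.3, and Thm.~2.3.10]{clarke1983optimization}.
Let $\pi$ be a continuously differentiable map between Euclidean spaces, and let
$\Omega$ be a continuously differentiable function. Suppose that $\Psi$ is
$c$-Lipschitz near $\pi(\xi)$, and that $\xi$ is a local minimum of
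$\Psi\circ\pi+\Omega$. Then there is a vector $Z$ of Euclidean norm at most $c$
such that $\pi'(\xi)^\top Z+\nabla\Omega(\xi)=0$.

Apply this with $\pi(R,V)=RV$, and with the penalty as $\Omega$. By
\lemref{lem:lip}, there is a matrix $Z$ with $\fro{Z}\leq4C^2$ such that
\[
ZV^\top+\lambda R=0\qquad\text{and}\qquad R^\top Z+\lambda V=0~.
\]
The second equation gives $V^\top=-Z^\top R/\lambda$. Substituting this into the
first, we get $ZZ^\top R=\lambda^2R$. So every nonzero column of $R$ is an
eigenvector of $ZZ^\top$ with eigenvalue $\lambda^2$, and therefore
\[
\mathrm{rank}(R)~\leq~\frac{\mathrm{trace}(ZZ^\top)}{\lambda^2}
~\leq~\frac{16C^4}{\lambda^2}~<~d~.
\]
Thus there is a unit vector $\bz$ with $R\bz=\bzero$. It also satisfies
$V^\top\bz=-Z^\top R\bz/\lambda=\bzero$, so it is unused.

\end{document}
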